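\documentclass[12pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\Gr}{\operatorname{Grass}}
\newcommand{\cR}{\check R}

\title[Fully Real Output Feedback]{On Fully Real Output Feedback\\ for Open Sets of Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We consider real linear systems with $m$ inputs, $p$ outputs and $mp$
states. For every closed set $\Omega\neq\C$ symmetric about the real
axis, we construct an open set of systems for which all static output
feedback laws assigning any real polynomial with roots in $\Omega$ are
real and distinct. Thus the conclusion of the Shapiro conjecture holds
on an open set of systems. For $m,p\geq2$ we show that $\Omega=\C$ is
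impossible, and that the system of Shapiro and Shapiro loses its reality
property under arbitrarily small perturbations.
\end{abstract}

\maketitle

\section{Preliminaries}

Fix positive integers $m,p$ and put $n=mp$ and $N=m+p$. A {\em system}
is a triple $\Sigma=(A,B,C)$ in
$\R^{n\times n}\times\R^{n\times m}\times\R^{p\times n}$, with transfer
function $G(s)=C(sI-A)^{-1}B$. A {\em feedback law} for a monic
polynomial $\phi$ of degree $n$ is a complex $m\times p$ matrix $K$ with
$$
\det(sI-A-BKC)=\phi(s).
$$
We are interested in the systems and polynomials for which every
feedback law is real. We begin with what is known.

If $X\in\Gr(p,\C^N)$ is the column space of a matrix with upper
$p\times p$ block $X_1$ and lower block $X_2$, set
$$
L_\Sigma(X)=\det\begin{bmatrix}sI-A&-BX_2\\-C&X_1\end{bmatrix}
=\det(sI-A)\det\bigl(X_1-G(s)X_2\bigr).
$$
This polynomial is linear in the Pl\"ucker coordinates of $X$, and its
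coefficient of $s^n$ is $\det X_1$. For $X_1=I$ and $X_2=K$ it equals
$\det(sI-A-BKC)$. The system is {\em nondegenerate} if $L_\Sigma(X)$ is
never the zero polynomial. Let $\PP^n$ be the projective space of
polynomials of degree at most $n$, where a drop in degree counts as a
root at $\infty$.

\begin{thm}[Brockett and Byrnes~\cite{BB}]
The nondegenerate systems form a nonempty Zariski open set. For each of
them, $L_\Sigma:\Gr(p,\C^N)\to\PP^n$ is a finite morphism of degree
$$
d(m,p)=(mp)!\prod_{k=0}^{p-1}\frac{k!}{(m+k)!}.
$$
\end{thm}

In particular $L_\Sigma$ is an open map, and its fiber over a monic
$\phi$ of degree $n$ is the set of feedback laws for $\phi$.

Rosenthal and Sottile~\cite{RS} examined the two extreme possibilities
for this fiber. For $(m,p)=(4,2)$ they found an open set of systems on
which a certain real polynomial has no real feedback law. Such open sets
are now known in many cases, among them all even $m$ and
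$p$~\cite{EG2}; see~\cite{Hao} for recent work. For the other extreme
they stated a conjecture of Shapiro and Shapiro. It concerns the {\em
Shapiro system}, a minimal realization of the $G(s)$ for which the row
space of $[I\ G(s)]$ is spanned by $(s^{N-1},\ldots,s,1)$ and its first
$p-1$ derivatives. For this system $L_\Sigma$ is the Wronski map.
Eremenko and Gabrielov~\cite{EG1} proved the conjecture when
$\min(m,p)=2$, and it is now known in general.

\begin{thm}[Mukhin, Tarasov and Varchenko~\cite{MTV1,MTV2}]\label{shapiro}
The Shapiro system has $d(m,p)$ distinct feedback laws, all real, for
every $\phi$ with $n$ distinct real roots.
\end{thm}

The earlier result closest to ours allows some nonreal roots. We state
it for polynomials only.

\begin{thm}[Mukhin, Tarasov and Varchenko~\cite{MTV3}]\label{strip}
Let $h>0$ and let $F_1,\ldots,F_p$ be a basis of a space $X\subset\C[s]$.
Suppose that
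$$
\det\bigl(F_a(s+(2k-p+1)h\sqrt{-1})\bigr)_{0\le k<p,\ 1\le a\le p}
$$
is a multiple of a real polynomial whose roots satisfy
$|\operatorname{Im}s|\le h$. Then $X$ has a real basis.
\end{thm}

Both theorems concern special systems. In both, the fiber over the
constant polynomial is a single point of multiplicity $d(m,p)$. Since
the constant polynomial is a limit in $\PP^n$ of polynomials with
distinct real roots, continuity does not carry either theorem over to
nearby systems. Moreover, only $3$ of the $1750$ random instances tested
in~\cite{RS} had all feedback laws real. Is the conclusion of
Theorem~\ref{shapiro} then confined to a thin set of systems? And how far
may the poles leave the real axis? The next section answers both
questions.

\section{Main Results}

Let $\Omega\subset\C$ be closed and symmetric about the real axis. We
call a system {\em fully real over $\Omega$} if every real monic $\phi$
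of degree $n$ with all roots in $\Omega$ has exactly $d(m,p)$ distinct
feedback laws, all of them real. Multiple roots are allowed.

\begin{thm}\label{main}
Let $n=mp$, and let $\Omega\subset\C$ be closed and symmetric about the
real axis.
\begin{enumerate}
\item If $\Omega\neq\C$, then there is a nonempty Euclidean open set of
systems which are fully real over $\Omega$.
\item If $m,p\ge2$, then every nondegenerate system has a nonreal
feedback law for some real $\phi$, and no system is fully real over $\C$.
\end{enumerate}
\end{thm}

For $\Omega=\R$ this gives the conclusion of Theorem~\ref{shapiro} on an
open set of systems. One may equally take for $\Omega$ the plane with two
arbitrarily small discs about $\pm\sqrt{-1}$ removed.

We will use the known principle that reality excludes ramification
(cf.~\cite{KS}) in the following form.

\begin{lem}\label{unram}
Let $\Sigma$ be nondegenerate and let $U\subset\R\PP^n$ be open. Suppose
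that the fibers of $L_\Sigma$ over a dense subset of $U$ consist of real
points. Then so do the fibers over the closure of $U$, and $L_\Sigma$ is
unramified over $U$.
\end{lem}
\begin{proof}
The first claim holds because the nonreal points have open image. For
the second, choose real local coordinates centered at a point $X$ over
$U$ and at its image. Let $0\ne a\in\R^n$. As $L_\Sigma$ is finite, the
preimage of the line $\C a$ is a curve through $0$. So there are $k\geq1$
and a convergent series $\gamma(\tau)=\sum_{j\ge1}\gamma_j\tau^j$ with
$L_\Sigma(\gamma(\tau))=\tau^ka$. Then $\gamma$ is real for small $\tau$
in $\R$ and in $e^{\pi\sqrt{-1}/k}\R$, which forces $\gamma_j=0$ for
$j<k$. Hence $dL_\Sigma(\gamma_k)=a$, and the differential at $X$ is onto.
\end{proof}

Our systems come from a multiplicative version of the determinant in
Theorem~\ref{strip}, in which the shift has no real fixed point. Let $V$
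be the space of polynomials in $z$ of degree less than $N$. Let $v$
satisfy $v>1$ or $|v|=1$, with $v^{2j}\neq1$ for $0<j<N$. If
$X\in\Gr(p,V)$ has basis $F_1,\ldots,F_p$ and Pl\"ucker coordinates
$\pi_I$, where $I=\{i_1<\cdots<i_p\}\subset\{0,\ldots,N-1\}$, put
\begin{equation}\label{cas}
\begin{split}
\phi_X(z)&=z^{-\binom p2}\det\bigl(F_a(v^{2k-p+1}z)\bigr)_{0\le k<p,\ 1\le a\le p}\\
&=\sum_I\pi_I\,z^{\,i_1+\cdots+i_p-\binom p2}
\prod_{a<b}\bigl(v^{i_b-i_a}-v^{i_a-i_b}\bigr).
\end{split}
\end{equation}
This polynomial has degree at most $n$. It is nonzero, because among the
$I$ with $\pi_I\ne0$ exactly one has the least sum.

Write $z^*=1/\bar z$, and define real structures by
$F^*(z)=z^{N-1}\overline{F(z^*)}$ and $\phi^*(z)=z^n\overline{\phi(z^*)}$.
Then $\phi_{X^*}=\pm\phi_X^*$. Fix $\omega\in\C\setminus\R$ and
substitute
$$
z=\frac{s-\omega}{s-\bar\omega},
$$
so that $z\mapsto z^*$ becomes $s\mapsto\bar s$. The linear
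forms~\eqref{cas} in the $\pi_I$ are decomposable. They therefore define
a real curve of degree $n$, parametrized by $s$, in the Grassmannian of
$p$-planes in the dual of $V$. Choose a $*$-fixed basis of $V$ in which
its value at $s=\infty$ is the row space of $[I\ 0]$. The curve is then
the row space of $[I\ {-G(s)}]$, where $G$ is real and strictly proper of
McMillan degree $n$~\cite{MH}. A minimal realization $\Sigma_v$ of $G$
satisfies
\begin{equation}\label{realize}
L_{\Sigma_v}(X)=\text{const}\cdot(s-\bar\omega)^n\,
\phi_X\Bigl(\frac{s-\omega}{s-\bar\omega}\Bigr),
\end{equation}
so it is nondegenerate. For $v>1$, let $\Omega_v$ be the part of the
$s$-sphere where $v^{-1}<|z|<v$. It contains $\R\cup\{\infty\}$. Its
complement consists of two discs, which shrink to $\omega$ and
$\bar\omega$ as $v\to\infty$.

\begin{thm}\label{annulus}
Let $v>1$. Over every point of $\R\PP^n$ whose $n$ roots lie in
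$\Omega_v$, the map $L_{\Sigma_v}$ is unramified and its fiber consists
of real points.
\end{thm}

\begin{exmp}
Let $m=p=2$ and $\beta=(v+v^{-1})^2$. Up to a common factor, the
coefficients $\phi_0,\ldots,\phi_4$ of $\phi_X$ are
$$
\pi_{01},\quad (v+v^{-1})\pi_{02},\quad(\beta-1)\pi_{03}+\pi_{12},\quad
(v+v^{-1})\pi_{13},\quad\pi_{23}.
$$
The Pl\"ucker relation gives
$$
\bigl((\beta-1)\pi_{03}-\pi_{12}\bigr)^2
=\phi_2^2+4(\beta-1)\bigl(\phi_0\phi_4-\phi_1\phi_3/\beta\bigr).
$$
When $\phi=\phi^*$, the two solutions are real precisely when the right
side is nonnegative. For $\phi=\sqrt{-1}\,(z-1)^3(z+1)$ it equals
$4(\beta-1)(\beta-4)/\beta$. So the solutions are real and distinct for
$v>1$, they collide as $v\to1$, and they are nonreal for $v$ near $1$ on
the unit circle.
\end{exmp}

\begin{proof}[Proof of Theorem~\ref{main}, given Theorem~\ref{annulus}]
(1) Choose a nonreal $\omega\notin\Omega$, and then $v>1$ with
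$\Omega\subset\Omega_v$. The points of $\R\PP^n$ with all roots in
$\Omega\cup\{\infty\}$ form a compact set $\mathcal K$. It suffices to
show that for $\Sigma$ near $\Sigma_v$, every point of
$L_\Sigma^{-1}(\mathcal K)$ is real and unramified. Otherwise there are
$\Sigma^{(j)}\to\Sigma_v$ and points $X^{(j)}$ over $\mathcal K$ which
are nonreal or ramified, and we may assume $X^{(j)}\to X$. By
Theorem~\ref{annulus}, $X$ is a real unramified point of $L_{\Sigma_v}$.
So for large $j$ the maps $L_{\Sigma^{(j)}}$ are injective and unramified
on one fixed neighborhood of $X$. This neighborhood eventually contains
both $X^{(j)}$ and its conjugate, which have the same image. Thus
$X^{(j)}$ is real and unramified, a contradiction.

(2) Suppose a nondegenerate system has only real feedback laws for all
real $\phi$. By Lemma~\ref{unram}, the real Grassmannian is a connected
covering of $\R\PP^n$ with $d(m,p)\geq2$ sheets, hence simply connected.
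But the oriented planes form a connected double cover of it.

Finally, a system which is fully real over $\C$ must be nondegenerate, as
observed in~\cite{RS}. Indeed, the linear section
$\{X:L_\Sigma(X)\in\C\phi\}$ has at most $d(m,p)$ irreducible components
by B\'ezout's inequality. The $d(m,p)$ feedback laws exhaust these, so it
contains no $X$ with $L_\Sigma(X)=0$.
\end{proof}

We turn to the proof of Theorem~\ref{annulus}. We attach to $X$ numbers
$h_1,\ldots,h_n$ which, with the roots of $\phi_X$, determine it. We then
show that they are eigenvalues of operators compatible with a positive
Hermitian form. This is the strategy of~\cite{MTV1,MTV3}; see also
\cite{GHY} for a version using Calogero--Moser matrices. Our operators
come from the twisted XXZ spin chain. The equations~\eqref{spec} for its
spectrum, and their relation to the Ruijsenaars--Schneider matrix
$\Lambda$ below, are due to Beketov, Liashyk, Zabrodin and
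Zotov~\cite{BLZZ}. We derive what we need of this directly, without the
Bethe ansatz. The twist that we require is not unitary, and
Lemma~\ref{subspace} supplies a subspace on which this does no harm.

Until the end of that proof, $v>1$ and $t=v^2$. Call
$\mathbf z=(z_1,\ldots,z_n)\in(\C^\times)^n$ {\em regular} if
$z_i/z_j\notin\{1,t\}$ for all $i\neq j$, and put
$$
c_{ij}=\frac{vz_i-v^{-1}z_j}{z_i-z_j}.
$$
For $g\in(\C^\times)^p$ and a tuple $f=(f_1,\ldots,f_p)$ of polynomials
of degree at most $m$, form the determinant of size $p+1$
$$
\Delta(u,z)=\det\bigl(g_1^kf_1(v^{2k-p+1}z),\ \ldots,\
g_p^kf_p(v^{2k-p+1}z),\ u^k\bigr)_{0\le k\le p}.
$$
Let $w(z)$ be its coefficient of $u^p$ and put $\psi=\Delta/w$. The pair
$(f,g)$ is {\em regular} if $w$ has degree $n$ and its roots
$z_1,\ldots,z_n$ form a regular vector. The value of $g$ that concerns us
is
$$
g^\circ_a=v^{2a-p-1}\qquad(1\le a\le p),
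$$
for which $w$ is a constant multiple of the polynomial~\eqref{cas} formed
from $F_a=z^{a-1}f_a$.

Let $(f,g)$ be regular. The coefficients of $\Delta(u,z)$ in $u$ give a
linear relation among the $p+1$ rows of the first $p$ columns. At
$z=z_i/t$ this relation is nonzero and unique up to scale, since
$w(z_i/t)\neq0$. At $z=z_i$ it involves only rows $0,\ldots,p-1$, and it
is nonzero since $\Delta(0,z_i)=\pm g_1\cdots g_p\,w(tz_i)$. Up to scaling
of columns, those rows are rows $1,\ldots,p$ at $z_i/t$. Hence there are
$\kappa_i\ne0$ with
\begin{equation}\label{kappa}
u\,\Delta(u,z_i)=\kappa_i\,\Delta(u,z_i/t).
\end{equation}
Define
$$
h_i=v^{-n-m}\kappa_i\prod_{j\neq i}\frac{c_{ji}}{c_{ij}},\qquad
y_{(a-1)m+l}=g_av^{m+1-2l}\quad(1\le a\le p,\ 1\le l\le m).
$$

\begin{lem}\label{lax}
For a regular pair, $\psi$ is determined by $g$, $\mathbf z$ and
$h=(h_1,\ldots,h_n)$. Moreover,
\begin{equation}\label{spec}
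\sum_{|I|=k}\ \prod_{i\in I}h_i\prod_{i\in I,\,j\notin I}c_{ij}
=\sum_{|I|=k}\ \prod_{i\in I}y_i\qquad(1\le k\le n),
\end{equation}
where $I$ runs over subsets of $\{1,\ldots,n\}$.
\end{lem}
\begin{proof}
Vandermonde's formula gives $\psi(u,0)=\prod_a(u-g_a)$ and
$\psi(u,\infty)=\prod_a(u-g_at^m)$. In partial fractions,
\begin{equation}\label{pf}
\psi(u,z)=\psi(u,\infty)+\sum_j\frac{z_jr_j(u)}{z-z_j},\qquad
r_j(u)=\frac{\Delta(u,z_j)}{z_jw'(z_j)}.
\end{equation}
Equation~\eqref{kappa} becomes
\begin{equation}\label{eta}
ur_i=\eta_i\,\psi(u,z_i/t),\qquad
\eta_i=\frac{\kappa_iw(z_i/t)}{z_iw'(z_i)}
=(1-t)v^{m-1}h_i\prod_{j\ne i}c_{ij}.
\end{equation}
With $\Lambda_{ij}=\eta_iz_j/(z_i-tz_j)$, this says
$(u-t\Lambda)r=\psi(u,\infty)\eta$. So $r$, and with it $\psi$, is
determined by $g,\mathbf z,h$.

Let $\mathbf 1$ be the row of ones. The matrix $t\Lambda+\eta\mathbf 1$
is conjugate to $\Lambda$ by $\operatorname{diag}(z_i)$. Setting $z=0$
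in~\eqref{pf} therefore gives
$$
\prod_a\frac{u-g_a}{u-g_at^m}=1-\mathbf 1(u-t\Lambda)^{-1}\eta
=\frac{\det(u-\Lambda)}{\det(u-t\Lambda)}.
$$
The outer terms are also equal when $\Lambda$ is replaced by
$\Lambda_0=v^{m-1}\operatorname{diag}(y_i)$. Thus
$\det(u-\Lambda)/\det(u-\Lambda_0)$ is invariant under $u\mapsto tu$. It
tends to $1$ at infinity, so it equals $1$. By Cauchy's determinant
formula,
$$
\det\Bigl(\frac{z_j}{z_i-tz_j}\Bigr)_{i,j\in I}
=(1-t)^{-|I|}\prod_{i,j\in I,\ i\neq j}c_{ij}^{-1}.
$$
Comparing the sums of the principal minors of $\Lambda$ and $\Lambda_0$
gives~\eqref{spec}.
\end{proof}

Next come the operators. Let $E=\C^p$ have orthonormal basis
$e_1,\ldots,e_p$, and index the basis of its tensor powers by words in
$1,\ldots,p$. Define a self-adjoint operator $T$ on $E\otimes E$ by
$$
T(e_a\otimes e_b)=\begin{cases}
e_b\otimes e_a+(v-v^{-1})\,e_a\otimes e_b&a<b,\\
v\,e_a\otimes e_a&a=b,\\
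e_b\otimes e_a&a>b.\end{cases}
$$
Then $T^{-1}=T-(v-v^{-1})$, and the operators $T_i$ acting in factors
$i,i+1$ satisfy the braid relations~\cite{Ji}. Put
$$
\cR(z,z')=\frac{zT-z'T^{-1}}{vz-v^{-1}z'}.
$$
Then $\cR(z,z)=1$ and $\cR(z,z')\cR(z',z)=1$. The adjoint of $\cR(z,z')$
is $\cR(\bar z,\bar z')$, so
\begin{equation}\label{adj}
\cR(z,z')^\dagger=\cR(z^*,z'^*)^{-1}.
\end{equation}
On the two eigenspaces of $T$, the operator $\cR(z,z')$ acts by $1$ and
$(tz'-z)/(tz-z')$. It is therefore positive definite when $z/z'$ is real
and $t^{-1}<z/z'<t$.

Let $R_{ij}$ be $\cR(z_i,z_j)$ followed by the flip, acting in factors
$i,j$ in that order. These operators satisfy $R_{ij}R_{ji}=1$ and the
Yang--Baxter equation
$R_{ij}R_{ik}R_{jk}=R_{jk}R_{ik}R_{ij}$~\cite{Ji}. Write $g_{(i)}$ for
$\operatorname{diag}(g_a)$ acting in factor $i$; then $g_{(i)}g_{(j)}$
commutes with $R_{ij}$. Using an auxiliary factor $0$, define the
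transfer matrix on $E^{\otimes n}$ by
$$
\tau(z_0;\mathbf z)=\operatorname{tr}_0\bigl(g_{(0)}R_{0n}\cdots R_{01}\bigr).
$$
The Yang--Baxter equation has two standard consequences. Transfer
matrices with different $z_0$ commute, and if $\mathbf z'$ is $\mathbf z$
with $z_i$ and $z_{i+1}$ exchanged, then
\begin{equation}\label{cov}
\cR_i(z_i,z_{i+1})\,\tau(z_0;\mathbf z)=\tau(z_0;\mathbf z')\,\cR_i(z_i,z_{i+1}).
\end{equation}
Since $R_{0i}$ is the flip when $z_0=z_i$, the commuting operators
$H_i(\mathbf z)=\tau(z_i;\mathbf z)$ are
\begin{equation}\label{H}
\begin{split}
H_i&=R_{i,i-1}\cdots R_{i1}\,g_{(i)}\,R_{in}\cdots R_{i,i+1}\\
&=\cR_{i-1}(z_i,z_{i-1})\cdots\cR_1(z_i,z_1)\,\rho\,
\cR_{n-1}(z_i,z_n)\cdots\cR_i(z_i,z_{i+1}),
\end{split}
\end{equation}
where $\rho(\theta\otimes e_a)=g_a\,e_a\otimes\theta$ for
$\theta\in E^{\otimes(n-1)}$. They preserve the span $M$ of the words in
which each letter occurs $m$ times. Let $\ell_0$ be the functional on $M$
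giving the coefficient of the word $1^m2^m\cdots p^m$.

The following lemma is a form of the familiar fact that rotation acts on
the invariant tensors of a quantum group by a braid.

\begin{lem}\label{subspace}
Let $g=g^\circ$. There is a subspace $S\subset M$, stable under
$T_1,\ldots,T_{n-1}$ and $\rho$, on which $\rho$ is unitary and $\ell_0$
is not identically zero.
\end{lem}
\begin{proof}
The tensors in $E^{\otimes p}$ on which every $T_i$ acts by $-v^{-1}$ are
the multiples of
$$
\varepsilon=\sum_\sigma(-v)^{\operatorname{inv}\sigma}\,
e_{\sigma(1)}\otimes\cdots\otimes e_{\sigma(p)},
$$
where $\sigma$ runs over permutations. Let $S$ be the smallest subspace
containing $\varepsilon^{\otimes m}$ and stable under the $T_i$. The word
$1^m\cdots p^m$ generates $M$ under the self-adjoint operators $T_i$, so
it cannot be orthogonal to $S$.

In the following formulas, all signs are the same. For $i<k$ the braid
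relations give
\begin{equation}\label{braid}
T_1^{\pm1}\cdots T_k^{\pm1}\,T_i=T_{i+1}\,T_1^{\pm1}\cdots T_k^{\pm1}.
\end{equation}
Hence $T_1^{\pm1}\cdots T_p^{\pm1}(\varepsilon\otimes e_a)$ lies in
$E\otimes\varepsilon$. Counting letters, it is a multiple of
$e_a\otimes\varepsilon$. Each successive factor either moves the
travelling letter one place to the left or replaces it by another letter,
always smaller for $T$ and always larger for $T^{-1}$. So only the terms
in which it is never replaced begin with $a$. In these it passes an equal
letter exactly once, and the multiple is $v^{\pm1}$. Iterating, we get
$$
T_1^{\pm1}\cdots T_n^{\pm1}(\theta\otimes e_a)=v^{\pm m}\,e_a\otimes\theta
$$
for $\theta=\varepsilon^{\otimes m}$, and then for all $\theta\in S$
by~\eqref{braid}.

Now take the coefficient of $e_a$ in the last factor, multiply by
$g^\circ_a$, and sum over $a$. The right side gives
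$v^{\pm m}\rho\theta$. On the left we use
$\operatorname{tr}_2(g_{(2)}T^{\pm1})=v^{\pm p}$, which amounts to
$$
vg^\circ_a+(v-v^{-1})\sum_{b>a}g^\circ_b=v^p,\qquad
v^{-1}g^\circ_a-(v-v^{-1})\sum_{b<a}g^\circ_b=v^{-p}.
$$
The result is that, on $S$,
$$
\rho=v^{p-m}\,T_1\cdots T_{n-1}=v^{m-p}\,T_1^{-1}\cdots T_{n-1}^{-1}.
$$
So $\rho$ preserves $S$. Using one expression in each argument gives
$\langle\rho\theta,\rho\theta'\rangle=\langle\theta,\theta'\rangle$.
\end{proof}

\begin{lem}\label{const}
For every $g$ and $k$, the operator
$\sum_{|I|=k}\prod_{i\in I}H_i\prod_{i\in I,\,j\notin I}c_{ij}$ does not
depend on $\mathbf z$.
\end{lem}
\begin{proof}
It is rational in $\mathbf z$, and it stays bounded when one variable
tends to $0$ or $\infty$ and the others are generic. So it suffices to
show that it has no pole at a generic point of a hyperplane $z_i=z_j$ or
$z_j=tz_i$.

On $z_i=z_j$ we have $H_i=H_j$, while $c_{ij}$ and $c_{ji}$ have simple
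poles with opposite residues. The poles of the terms $I'\cup\{i\}$ and
$I'\cup\{j\}$, for $i,j\notin I'$, therefore cancel.

On $z_j=tz_i$ only $H_i$ can be singular, through the simple pole of
$R_{ij}$. If $i\in I$ and $j\notin I$, the zero of $c_{ij}$ removes this
pole. If $i,j\in I$, we show that $H_iH_j$ has no pole. By~\eqref{cov} we
may move $z_i$ and $z_j$ to adjacent positions $l,l+1$ without exchanging
them with each other. The conjugating operators are holomorphic and
invertible at our generic point. In $H_lH_{l+1}$, the factors $R_{l,l+1}$
and $R_{l+1,l}$ of~\eqref{H} are adjacent and cancel.
\end{proof}

\begin{lem}\label{eigen}
If $(f,g^\circ)$ is regular, then there is $0\neq\theta\in S$ with
$H_i(\mathbf z)\theta=h_i\theta$ for all $i$.
\end{lem}
\begin{proof}
We compare two solutions of~\eqref{spec} when the roots are widely
separated and $g$ is near $g^\circ$.

The first solution comes from the operators. Put $x_i=z_{i+1}/z_i$. The
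$H_i$ and $c_{ij}$ are holomorphic in $(x,g)$ near $(0,g^\circ)$. At
$x=0$ and for $i<j$, we have $c_{ij}=v$, $c_{ji}=v^{-1}$,
$\cR(z_i,z_j)=v^{-1}T$ and $\cR(z_j,z_i)=vT^{-1}$. There~\eqref{spec}
says that the numbers $v^{n+1-2i}h_i$ have the same elementary symmetric
functions as the $y_i$. One solution is
$$
h^0_i=v^{2i-n-1}y_i,
$$
and the Jacobian at this solution is nonzero when the $y_i$ are distinct.

At $x=0$, each $R_{ij}$ sends a word to a multiple of itself plus
lexicographically larger words. So $H_i$ is triangular on $M$. At a word
whose $i$th letter is the $l$th occurrence of $a$, its diagonal entry is
$v^{2i-n-1}g_av^{m+1-2l}$. Since $1^m\cdots p^m$ is the least word,
$\ell_0H_i=h^0_i\ell_0$. When $g=g^\circ$, no other word has the same $n$
diagonal entries. Indeed, at the first position where it differs from the
least word, it has the first occurrence of a larger letter, and this
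gives a larger entry.

Thus $\ell_0$ belongs to a simple eigenvalue of a linear combination of
the $H_i$. As the $H_i$ commute, it continues to a holomorphic common
left eigenvector $\ell(x,g)$ near $(0,g^\circ)$. Its eigenvalues
$\tilde h_i(x,g)$ equal $h^0_i$ at $x=0$, so they satisfy~\eqref{spec} by
Lemma~\ref{const}. For small $x$, the functional $\ell(x,g^\circ)$ is
nonzero on $S$, and $S$ is stable under the $H_i$ by~\eqref{H}. Commuting
operators have the same joint eigenvalues as their transposes. Hence
$\tilde h(x,g^\circ)$ is a joint eigenvalue on $S$.

The second solution comes from polynomials. Take
$$
f_a(v^{1-p}z)=\text{const}\cdot\prod_{l=1}^m\bigl(1-z/\xi_{(a-1)m+l}\bigr),
$$
with all ratios $x'_j=\xi_{j+1}/\xi_j$ small. Fix $i=(a-1)m+l$ and put
$z=\xi_i\zeta$. Multiply each factor $1-z/\xi_j$ with $j>i$ by
$-\xi_j/\xi_i$, which changes neither $\psi$ nor the roots of $w$. Then
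$\Delta$ becomes a polynomial in $u,\zeta,x',g$. At $x'=0$, its $b$th
column has entries
$$
g_b^k\quad(b<a),\qquad \zeta^{m-l}\bigl(\alpha^k-\zeta(t\alpha)^k\bigr)\quad(b=a),
\qquad\zeta^m(g_bt^m)^k\quad(b>a),
$$
where $\alpha=g_at^{m-l}=v^{m-1}y_i$. Put
$Q(u)=\prod_{b<a}(u-g_b)\prod_{b>a}(u-g_bt^m)$. For $g$ near $g^\circ$,
the roots of $Q$ are distinct and differ from $\alpha$ and $t\alpha$. Up
to a common nonzero multiple of $\zeta^{n-i}$, we get at $x'=0$
$$
w=Q(\alpha)-\zeta Q(t\alpha),\qquad
\Delta=Q(u)\bigl(Q(\alpha)(u-\alpha)-\zeta Q(t\alpha)(u-t\alpha)\bigr).
$$
The simple root $Q(\alpha)/Q(t\alpha)$ continues to a nonvanishing
holomorphic function $\zeta_i(x',g)$. For small nonzero $x'_j$ the pair
$(f,g)$ is thus regular, with roots $z_i=\xi_i\zeta_i$, and
$x_i=x'_i\zeta_{i+1}/\zeta_i$ is holomorphic in $(x',g)$. So is $r_i$,
which equals $(1-t)\alpha Q(u)$ at $x'=0$. By~\eqref{eta}, $\eta_i$ is
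the coefficient of $u^{p-1}$ in $r_i$. It follows that $h_i$ is
holomorphic near $(x',g)=(0,g^\circ)$ and equals $h_i^0$ at $x'=0$.

Both $h$ and $\tilde h$ solve~\eqref{spec}. By the implicit function
theorem they agree near $(0,g)$ whenever the $y_i$ are distinct, which
holds for generic $g$. By the identity theorem they agree on a whole
neighborhood of $(0,g^\circ)$. This proves the lemma for a nonempty open
set of tuples $f$.

Finally, the $f$ with $(f,g^\circ)$ regular form a Zariski open, hence
connected, subset of a vector space. By~\eqref{cov}, the assertion does
not depend on the ordering of the roots. By simultaneous
triangularization, it is equivalent to the vanishing of
$\det\bigl(\sum_i\mu_i(H_i-h_i)|_S\bigr)$ for all $\mu\in\C^n$. These
determinants are locally holomorphic in $f$, so the identity theorem
extends the assertion to all regular $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{annulus}]
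Suppose that $\phi_X$ is proportional to $\phi^*_X$ and has $n$ roots in
the annulus $v^{-1}<|z|<v$. By~\eqref{realize} and Lemma~\ref{unram}, it
suffices to show $X=X^*$ when $\phi_X$ avoids a proper subvariety of
$\PP^n$. A generic $X$ contains, for each $a$, a polynomial $z^{a-1}f_a$
with $\deg f_a\le m$ and $f_a(0)\ne0$. So we may assume that $X$ has such
a basis and that $(f,g^\circ)$ is regular.

Order the roots so that $z_i^*=z_{\sigma(i)}$, where
$\sigma=(1\,2)\cdots(2q-1\ 2q)$ and $2q$ is the number of roots off the
unit circle. For $j\le q$, the ratio $z_{2j-1}/z_{2j}=|z_{2j-1}|^2$ lies
between $t^{-1}$ and $t$. Hence
$$
J=\prod_{j=1}^q\cR_{2j-1}(z_{2j-1},z_{2j})
$$
is positive definite. It preserves $S$, and
$H_i(\mathbf z^*)J=JH_{\sigma(i)}(\mathbf z)$ by~\eqref{cov}. Take
$\theta$ from Lemma~\ref{eigen}. By~\eqref{adj}, the second line
of~\eqref{H}, and Lemma~\ref{subspace},
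$$
0<\langle\theta,J\theta\rangle
=\langle H_i(\mathbf z)\theta,H_i(\mathbf z^*)J\theta\rangle
=h_i\,\overline{h_{\sigma(i)}}\,\langle\theta,J\theta\rangle.
$$
Therefore $h_i\overline{h_{\sigma(i)}}=1$.

The space $X^*$ corresponds to the tuple
$f^\sharp_{p+1-a}(z)=z^m\overline{f_a(z^*)}$. Since
$g^\circ_{p+1-a}=1/g^\circ_a$, reversing the order of the rows gives
$$
\Delta^\sharp(u,z)=\text{const}\cdot z^nu^p\,
\overline{\Delta(t^mu^*,\,z^*/t)}.
$$
So the constant in~\eqref{kappa} for $f^\sharp$ at the root $z_i^*$ is
$t^{n+m}/\bar\kappa_i$. Also
$c_{ij}(\mathbf z^*)=\overline{c_{ji}(\mathbf z)}$. Hence the number
$h^\sharp$ attached to $f^\sharp$ at $z^*_i=z_{\sigma(i)}$ is
$1/\bar h_i=h_{\sigma(i)}$. Thus $f$ and $f^\sharp$ have the same
$\mathbf z$ and $h$. By Lemma~\ref{lax} they have the same
$\psi=\sum_kb_k(z)u^k$, where $b_p=1$. Consequently every $F\in X+X^*$
satisfies
$$
\sum_{k=0}^pb_k(z)\,v^{k(1-p)}F(v^{2k-p+1}z)=0.
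$$
This equation cannot have $p+1$ independent solutions in $V$, because the
determinant~\eqref{cas} of size $p+1$ formed from them would vanish.
Hence $X=X^*$.
\end{proof}

Our last result shows that $\Omega_v$ cannot be replaced by a larger
$\Omega_{v'}$ in Theorem~\ref{annulus}. It also shows that no
neighborhood of the Shapiro system satisfies the conclusion of
Theorem~\ref{shapiro}, although there are open sets arbitrarily close to
it that do.

\begin{thm}\label{sharp}
Let $m,p\geq2$.
\begin{enumerate}
\item If $1<v<v'$, then $\Sigma_v$ has a nonreal feedback law for some
real $\phi$ with all roots in $\Omega_{v'}$.
\item Every neighborhood of the Shapiro system contains a nonempty open
set of systems which are fully real over $\R$. It also contains a
nonempty open set of systems which have a nonreal feedback law for some
$\phi$ with $n$ distinct real roots.
\end{enumerate}
\end{thm}
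\begin{proof}
Let $v>1$, or let $v\ne1$ be near $1$ on the unit circle. We first locate
ramification points of $X\mapsto\phi_X$. For $b\neq0$, put
$q_b=(z-vb)(z-b/v)$ and consider the independent functionals
$\delta_k(F)=F(v^{2k-p}b)$ on $V$, for $0\le k\le p$. Let $Y'_b$ be the
set of $X$ on which $\delta_1,\ldots,\delta_{p-1}$ are dependent. Let
$Y''_b$ be the set of $X$ on which $\delta_0,\ldots,\delta_p$ have a
nonzero common kernel. These are the two Schubert varieties of
codimension $2$ for one flag, and $q_b$ divides $\phi_X$ on both.

The intersection $Y=Y_1'\cap Y_1''$ is a $*$-stable Schubert variety of
codimension $3$. Every point of $Y$ is ramified. For otherwise the
preimage of the multiples of $q_1$ would be smooth of codimension $2$ at
that point, and could not contain both $Y_1'$ and $Y_1''$. The set
$Z=\{\phi_X/q_1:X\in Y\}$ is an irreducible hypersurface in $\PP^{n-2}$.

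We next choose a smooth point $X_0$ of $Y$. If $n=4$, then $Y$ is a line
and $Z$ is a real pencil of quadratics. The discriminant of a real
quadratic has signature $(2,1)$, so we can choose $X_0$ such that
$\phi_{X_0}/q_1$ has two distinct roots on the unit circle.

If $n>4$, the product of the classes of $Y_1'$ and $Y''_b$ is nonzero by
Pieri's formula. So $Y_1'\cap Y_b''$ is nonempty, of dimension at least
$n-4$. For $b\ne1$ near $1$, it maps finitely to the $(n-4)$-dimensional
projective space of multiples of $q_1q_b$, hence onto it. Letting
$b\to1$ shows that $Z$ contains $q_1\lambda$ for every $\lambda$ of
degree at most $n-4$. Schubert varieties are normal, so the singular
locus of $Y$ has dimension at most $n-5$. We can therefore choose $X_0$
smooth with $\phi_{X_0}=q_1^2\lambda$, where $\lambda$ has $n-4$ distinct
roots on the unit circle, different from $v^{\pm1}$.

If $v>1$, then $X_0$ is a ramification point over a real polynomial whose
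roots lie in the closure of $\Omega_v$. Lemma~\ref{unram} now gives (1).

Let $|v|=1$, and suppose that $\Sigma_v$ has only real feedback laws for
all $\phi$ with distinct real roots. Then $X_0$ is real by
Lemma~\ref{unram}. As it is a smooth point, the real points $X\in Y$ near
$X_0$ are Zariski dense in $Y$. For these $X$, the quotient $\phi_X/q_1$
has $n-2$ distinct roots on the unit circle. Since $X$ is ramified,
Lemma~\ref{unram} forces one of them to be $v$ or $v^{-1}$. So $Z$ is the
hyperplane of polynomials vanishing at $v$, or the one for $v^{-1}$. But
the involution $F(z)\mapsto z^{N-1}F(1/z)$ preserves $Y$ and reverses
$\phi_X$, so it exchanges these two hyperplanes while preserving $Z$.
This is a contradiction. Hence $\Sigma_v$ has a nonreal feedback law for
some $\phi$ with distinct real roots. Being an isolated solution of $n$
equations in $n$ unknowns, it persists for all nearby systems.

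It remains to let $v\to1$. After division by $(v-v^{-1})^{\binom p2}$,
the polynomial~\eqref{cas} tends to the Wronskian of $F_1,\ldots,F_p$.
The map $F\mapsto(s-\bar\omega)^{N-1}F(z)$ takes $*$ to conjugation of
coefficients, and takes the Wronski map in $z$ to the Wronski map in $s$.
The McMillan degree remains $n$ in the limit. So the bases and minimal
realizations can be chosen continuously, with $\Sigma_v$ tending to the
Shapiro system. Approaching $1$ through $v>1$ gives the first assertion
of (2), by the proof of Theorem~\ref{main}. Approaching it along the unit
circle gives the second.
\end{proof}

\begin{rem}
If $\Omega$ omits a real point, then Theorem~\ref{main}(1) can also be
deduced from Theorem~\ref{strip}. One moves that point to infinity by a
real M\"obius transformation, takes $h$ large, and applies
Lemma~\ref{unram} and the compactness argument above.
Theorem~\ref{annulus} is what handles the sets $\Omega\supset\R$, which
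include the setting of the conjecture in~\cite{RS}. Since our open sets
are obtained by compactness, we have no estimate of their size.
\end{rem}

\end{document}
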